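# FEASIBLE DECISIONS OF STOCHASTIC PROGRAMS WITH VERTICAL COMPLEMENTARITY CONSTRAINTS UNDER CLARKE'S RANK CONDITION: HÖLDER STABILITY AND FAILURE OF LIPSCHITZ STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a feasible decision of a stochastic mathematical program with vertical complementarity constraints (SMPVCC) can be chosen to depend regularly on the probability distribution. There are $n$ variables and $m$ constraints. The expected constraint functions are Lipschitz, and Clarke's maximal rank condition holds near a feasible point, uniformly in the distribution. We first show that a Hölder continuous choice exists locally, with an explicit exponent depending only on a condition number. We then determine when the rank condition guarantees a Lipschitz choice at an interior point of the deterministic constraint set: exactly when $m=1$ or $m=n$. In all other dimensions there are problems with nonsmooth integrands that admit no Lipschitz choice and have feasible sets of Hausdorff dimension greater than $n-m$. Under the stronger Mangasarian–Fromovitz condition the same happens when $3\le m<n$, and no exponent above $3/4$ can be guaranteed. In particular, Clarke's implicit function theorem does not extend to underdetermined systems.

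*2020 Mathematics Subject Classification.* Primary: 90C15, 90C31; Secondary: 26B10, 49J52.

*Key words and phrases.* SMPVCC, quantitative stability, generalized Jacobian, Lipschitz selection, Hausdorff dimension.

## 1. Introduction

Mathematical programs with equilibrium constraints model decisions that must respect an equilibrium [14]. When the data are random, the equilibrium is often expressed through expected values, and in computations the true distribution is replaced by a simpler one [2].

We consider the stochastic mathematical program with vertical complementarity constraints (SMPVCC)

$$
\begin{aligned}
\min\ \ &\mathbb E_Q[f(z,\xi)]\\
\text{s.t. }\ &z\in Z,\\
&\Phi_Q(z):=\min\{\mathbb E_Q[F_1(z,\xi)],\dots,\mathbb E_Q[F_l(z,\xi)]\}=0.
\end{aligned}\tag{1}
$$

Here $Z\subset\mathbb R^n$ is closed and convex, $F_i:\mathbb R^n\times\Xi\to\mathbb R^m$, and the minimum is componentwise. The distribution $Q$ of $\xi$ is the true distribution $P$ or an approximation of it. We write $\mathcal F_Q$ for the feasible set.

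Liu [13] showed that, under a uniform error bound, $\mathcal F_Q$ is Lipschitz continuous in $Q$ for the Hausdorff distance. That result does not require differentiable integrands. An approximation scheme, however, returns a point rather than a set. We therefore ask whether there is a *feasible rule* $Q\mapsto s(Q)\in\mathcal F_Q$ that is as stable as the feasible sets are. If there is none, then no choice of optimal solutions or stationary points has that stability, whatever the objective.

For square systems, positive answers are given by Clarke's theorem for Lipschitz equations [3, 4], and by the theorems of Dontchev and Rockafellar [5] and Ma and Sun [15] for generalized equations with smooth data. An optimization problem normally has $n>m$. The natural hypothesis is then that all matrices in Clarke's generalized Jacobian have rank $m$. Pourciau [18] proved openness under this condition. Arutyunov, Izmailov and Zhukovskiy [1] proved that a continuous selection of solutions exists.

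The usual route to a Lipschitz selection is to freeze $n-m$ variables and apply Clarke's theorem. It needs one subspace on which all the matrices are invertible, and such a subspace need not exist [11]. For min-type systems with smooth data, its existence was studied by Jongen, Rückmann and Shikhman [12] and by Dorsch et al. [6], in order to represent feasible sets as Lipschitz manifolds. To our knowledge, it has not been decided whether the rank condition alone gives a Lipschitz selection, or a Lipschitz manifold, for Lipschitz data.

The contributions of this paper are as follows.

- Under a rank condition that is uniform in $Q$, we construct a local feasible rule that is Hölder continuous with exponent $1/(300\kappa^3)$, where $\kappa$ is a condition number (Theorem 3.3).

- For all $2\le m<n$, we construct problems with Lipschitz integrands that satisfy the rank condition but have no Lipschitz feasible rule near $P$. Some of their feasible sets have Hausdorff dimension greater than $n-m$. For $m\ge3$ they can be made to satisfy the Mangasarian–Fromovitz condition and to exclude any given exponent above $3/4$ (Theorem 3.5). At interior points of $Z$, both ranges of $m$ are exact (Proposition 3.4).

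- We obtain a Lipschitz map $\mathbb R^5\to\mathbb R^4$ whose generalized Jacobian has maximal rank everywhere and which has no Lipschitz right inverse near the origin (Corollary 1). As a result, the failure occurs even when the noise is additive and only the weights of finitely many scenarios change (Corollary 4).

The counterexamples rely on nonsmooth integrands. For smooth integrands we show only that the rank data do not bound the Lipschitz constant of a rule on a fixed neighborhood (Corollary 2).

Section 2 collects notation. Section 3 contains the stability results and the counterexamples. Section 4 treats discrete distributions.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\mathcal B$ for the closed unit ball, and $D\Psi$ for the Jacobian of $\Psi$. The Hausdorff distance is $\operatorname{dist}_H$ and the Hausdorff dimension is $\dim$. The set of distributions on $\Xi$ is $\mathcal P(\Xi)$, and all expectations below are assumed finite.

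We use the Wasserstein metric $d_W$ of order one and the constraint part of the pseudometric in [13],

$$
d_{\mathcal G}(Q,Q'):=\sup_{z\in Z}\max_{i,j}\big|\mathbb E_Q[F_{ij}(z,\xi)]-\mathbb E_{Q'}[F_{ij}(z,\xi)]\big|.
$$

Clearly

$$
\|\Phi_Q(z)-\Phi_{Q'}(z)\|\le\sqrt m\,d_{\mathcal G}(Q,Q'),\qquad z\in Z.\tag{2}
$$

If every $F_{ij}(z,\cdot)$ is Lipschitz with modulus $L_\xi$, then $d_{\mathcal G}\le L_\xi d_W$.

**Definition 2.1.** Let $\mathcal A$ be a compact convex set of matrices. A map $\Psi$ is *of class $\mathcal A$* on an open convex set $O$ if it is Lipschitz on $O$ and $D\Psi\in\mathcal A$ almost everywhere on $O$.

The generalized Jacobian is insensitive to null sets [7]. The definition therefore says that $\partial\Psi(z)\subset\mathcal A$ for all $z\in O$.

**Lemma 2.2.** *Averages and locally uniform limits of maps of class $\mathcal A$ are of class $\mathcal A$. If $\Psi$ is of class $\mathcal A$ on $O$, then*

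$$
\Psi(z)-\Psi(z')\in\mathcal A(z-z'),\qquad z,z'\in O.\tag{3}
$$

**Proof.** A continuous map is of class $\mathcal A$ if and only if the Jacobians of all its mollifications lie in $\mathcal A$. This property passes to averages and limits. Integration along a segment gives (3) for the mollifications, and compactness of $\mathcal A$ gives it for $\Psi$. $\square$

We also use three standard facts.

- A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant (Kirszbraun's theorem [8, 2.10.43]).
- The image of an $\alpha$-Hölder path has dimension at most $1/\alpha$.
- A nonempty compact set that is the disjoint union of $N$ similar copies of itself with ratio $\lambda$ has dimension $\log N/\log(1/\lambda)$ [10].

## 3. Stability analysis

Fix $\bar z\in\mathcal F_P$ and a family $\mathcal Q\subset\mathcal P(\Xi)$ containing $P$.

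**Assumption 3.1.** There are $r,\mu,L>0$ and a compact convex set $\mathcal A\subset\mathbb R^{m\times n}$ such that

(a) for every $Q\in\mathcal Q$, the map $\Phi_Q$ is of class $\mathcal A$ on the open ball of radius $r$ about $\bar z$;

(b) every $A\in\mathcal A$ satisfies $\|A\|\le L$ and $\mu r\mathcal B\subset A\big((Z-\bar z)\cap r\mathcal B\big)$.

**Assumption 3.2.** Assumption 3.1 holds with $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_m$, where $\mathcal A_j$ is the set of allowed $j$-th rows.

We put $\kappa:=L/\mu\ge1$. If $\bar z\in\operatorname{int}Z$, then (b) holds for suitable constants exactly when all matrices of $\mathcal A$ have rank $m$. Thus Assumption 3.1 is Clarke's rank condition, uniformly in $Q$.

Assumption 3.2 is the Lipschitz version of the Mangasarian–Fromovitz condition of [12]. To see this, let $\bar z\in\operatorname{int}Z$. For each $j$, take the convex hull of the generalized gradients at $\bar z$ of the active functions $\mathbb E_P[F_{ij}(\cdot,\xi)]$. Suppose that any $m$ vectors, one from each hull, are linearly independent. By upper semicontinuity of generalized gradients, Assumption 3.2 then holds for the family of those $Q$ for which all $\mathbb E_Q[F_{ij}]-\mathbb E_P[F_{ij}]$ have sufficiently small supremum norm and Lipschitz constant near $\bar z$.

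### 3.1. Hölder continuous rules

Put $\delta:=r/(50\kappa^2)$ and

$$
U:=Z\cap(\bar z+\delta\mathcal B),\qquad U_P:=\{Q\in\mathcal Q:\sqrt m\,d_{\mathcal G}(Q,P)\le L\delta\}.
$$

**Theorem 3.3.** *Let Assumption 3.1 hold and let $\alpha:=1/(300\kappa^3)$. There is a map $\pi:U_P\times U\to Z$ such that*

(i) *$\pi(Q,z)\in\mathcal F_Q$ and $\|\pi(Q,z)-z\|\le\frac5\mu\|\Phi_Q(z)\|$;*

(ii) *with $\rho:=\|z-z'\|+\sqrt m\,d_{\mathcal G}(Q,Q')/L$,*

$$
\|\pi(Q,z)-\pi(Q',z')\|\le2r\,(\rho/r)^\alpha.
$$

*In particular, $s(Q):=\pi(Q,\bar z)$ is an $\alpha$-Hölder feasible rule on $U_P$ with $s(P)=\bar z$.*

Part (i) is a local form of the feasibility and error bound assumptions of [13]. The proof uses the classical method of following a descent flow of the residual. The Hölder estimate comes from balancing the decay of the residual against Gronwall's inequality.

**Proof.** *Step 1: a Lipschitz field of directions.* Let $C:=\mathcal B\cap r^{-1}(Z-\bar z)$. For a unit vector $u\in\mathbb R^m$, let

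$$
\psi_u(w):=\min_{A\in\mathcal A}u^TAw.
$$

This function is concave and $L$-Lipschitz in $w$, and $|\psi_u-\psi_{u'}|\le L\|u-u'\|$ on $C$. By (b) and the minimax theorem, $\max_C\psi_u\ge\mu$.

Let $w_0(u)$ maximize $\psi_u(w)-\frac\mu4\|w\|^2$ over $C$. Then $\psi_u(w_0(u))\ge3\mu/4$. Adding the strong concavity inequalities at $w_0(u)$ and $w_0(u')$ gives

$$
\tfrac\mu2\|w_0(u)-w_0(u')\|^2\le2L\|u-u'\|.
$$

Let $E$ be a maximal $\varepsilon$-separated subset of the unit sphere, where $\varepsilon:=1/(256\kappa^3)$. On $E$, the map $w_0$ is Lipschitz with constant $2\sqrt{\kappa/\varepsilon}=32\kappa^2$. Extend $w_0|_E$ by Kirszbraun's theorem and project onto $C$. This gives a $32\kappa^2$-Lipschitz map $w$ with values in $C$. Every unit vector is within $\varepsilon$ of $E$, so

$$
\psi_u(w(u))\ge\tfrac34\mu-L\varepsilon-32\kappa^2L\varepsilon\ge\tfrac12\mu.\tag{4}
$$

*Step 2: the flow.* Set $W(y):=\|y\|\,w(-y/\|y\|)$ and $W(0):=0$. This map is Lipschitz with constant $1+64\kappa^2$. Define

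$$
V_Q(z):=\frac4\mu\Big(W(\Phi_Q(z))-\|\Phi_Q(z)\|\,\frac{z-\bar z}{r}\Big).
$$

The field $V_Q$ is Lipschitz on the ball $B':=\bar z+\frac r{4\kappa}\mathcal B$. For $z\in B'$, $y=\Phi_Q(z)$ and $A\in\mathcal A$, the definition and (4) give

$$
\|V_Q(z)\|\le\tfrac5\mu\|y\|,\qquad y^TAV_Q(z)\le\tfrac4\mu\Big(-\tfrac\mu2+\tfrac L{4\kappa}\Big)\|y\|^2=-\|y\|^2.\tag{5}
$$

Let $Q\in U_P$, and solve $\dot z=V_Q(z)$ with $z(0)\in U$. Put $y(t):=\Phi_Q(z(t))$. By (2) and (3), $\|y(0)\|\le2L\delta$.

As long as $z(t)\in B'$, inclusion (3) gives $\dot y\in\mathcal A\dot z$ almost everywhere. Hence $\|y(t)\|\le e^{-t}\|y(0)\|$ by (5), and the trajectory has length at most

$$
\tfrac5\mu\|y(0)\|\le10\kappa\delta.
$$

Since $\delta+10\kappa\delta<r/(4\kappa)$, the trajectory never leaves $B'$. It converges to a zero of $\Phi_Q$, which we call $\pi(Q,z(0))$. Moreover,

$$
\|z(t)-\pi(Q,z(0))\|\le10\kappa\delta e^{-t}\le\tfrac r2e^{-t}.\tag{6}
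$$

The differential equation has the form $\dot z=c(t)(p(t)-z)$, with $c(t)\ge0$ and $p(t)\in\bar z+rC\subset Z$. By variation of constants, $z(t)$ is an average of $z(0)$ and of values of $p$. Thus $z(t)\in Z$, and (i) follows.

*Step 3: the Hölder estimate.* Let $z(t)$ and $z'(t)$ be the trajectories for $(Q,z)$ and $(Q',z')$. Put

$$
\Delta(t):=\|z(t)-z'(t)\|+\sqrt m\,d_{\mathcal G}(Q,Q')/L.
$$

The two residuals differ by at most $L\Delta(t)$ and have norm at most $2L\delta$. Therefore

$$
\|\dot z-\dot z'\|\le\Big(4\kappa\big(\tfrac54+64\kappa^2\big)+\tfrac{8\kappa\delta}r\Big)\Delta\le262\kappa^3\Delta\le\big(\tfrac1\alpha-1\big)\Delta.
$$

Gronwall's inequality and (6) give, for every $t\ge0$,

$$
\|\pi(Q,z)-\pi(Q',z')\|\le\rho\,e^{(1/\alpha-1)t}+re^{-t}.
$$

If $\rho=0$, let $t\to\infty$. Otherwise $0<\rho\le4\delta<r$, and the choice $e^{-t}=(\rho/r)^\alpha$ proves (ii). $\square$

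The next proposition records the cases that reduce to Clarke's theorem. Its argument is known; for $m=2$ compare [12].

**Proposition 3.4.** *Let $\bar z\in\operatorname{int}Z$. Suppose that Assumption 3.1 holds with $m\in\{1,n\}$, or that Assumption 3.2 holds with $m=2$. Then there is a Lipschitz feasible rule on a $d_{\mathcal G}$-neighborhood of $P$ in $\mathcal Q$. For $Q$ in that neighborhood, $\mathcal F_Q$ is a Lipschitz manifold of dimension $n-m$ near $\bar z$.*

**Proof.** There is an $m$-dimensional subspace $S$ on which every $A\in\mathcal A$ is invertible. For $m=n$ this is trivial, and for $m=1$ it follows by separating $0$ from $\mathcal A$. For $m=2$, separate $0$ from $\operatorname{conv}(\mathcal A_1\cup\pm\mathcal A_2)$. This gives vectors $v_\pm$ with $a_1v_\pm>0$ and $\pm a_2v_\pm>0$ for all rows $a_j\in\mathcal A_j$. Hence $\det(Av_+,Av_-)<0$.

Decrease $r$ so that $\bar z+r\mathcal B\subset Z$. By compactness, there is $\mu'>0$ with $\|Av\|\ge\mu'\|v\|$ for $A\in\mathcal A$ and $v\in S$. Theorem 3.3, applied with $Z\cap(\bar z+S)$ in place of $Z$, gives feasible points $s(Q)\in\bar z+S$. By (2) and (3),

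$$
\mu'\|s(Q)-s(Q')\|\le\sqrt m\,d_{\mathcal G}(Q,Q').
$$

By Clarke's implicit function theorem [4, Section 7.1], $\mathcal F_Q$ is locally a Lipschitz graph over $S^\perp$. $\square$

### 3.2. Failure of Lipschitz stability

We now show that both conclusions of Proposition 3.4 fail in every remaining dimension. Write $\delta_y$ for the unit mass at $y$.

**Theorem 3.5.** *Let $2\le m<n$ and $l\ge2$. There are $\alpha_0\in(0,1)$ and a problem (1), with $Z=\mathbb R^n$, $\Xi$ the closed unit disc of $\mathbb R^2$, $P=\delta_0$, and constraint integrands Lipschitz in $(z,\xi)$, such that the following assertions hold.*

(i) *Assumption 3.1 holds at $\bar z=0$ with $\mathcal Q=\mathcal P(\Xi)$, for every $r>0$ and with the same $\mathcal A,\mu,L$. All feasible sets are nonempty, and for all $z,Q,Q'$,*

$$
d(z,\mathcal F_Q)\le\tfrac5\mu\|\Phi_Q(z)\|,\qquad\operatorname{dist}_H(\mathcal F_Q,\mathcal F_{Q'})\le\tfrac{5\sqrt m}\mu\,d_{\mathcal G}(Q,Q').
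$$

(ii) *For $\alpha\in(\alpha_0,1]$, no neighborhood of $P$ carries an $\alpha$-Hölder feasible rule. This holds for both $d_W$ and $d_{\mathcal G}$.*

(iii) *For every neighborhood $O$ of $\bar z$, there are $Q$ arbitrarily close to $P$ with*

$$
\dim(\mathcal F_Q\cap O)\ge n-m-1+1/\alpha_0>n-m.
$$

*If $m\ge3$, one can prescribe any $\alpha_0\in(3/4,1)$ and have Assumption 3.2 in (i).*

The proof has three parts. We first build a periodic system whose zero set contains a fractal. We then show that a path in the zero set cannot advance by one period without running through that fractal. Finally, we let the zero set slide by one period as the parameter goes around a circle.

For $k\ge1$, a *periodic model* consists of

- a compact convex set $\mathcal A\subset\mathbb R^{k\times(k+1)}$ of matrices of rank $k$;
- a matrix $A_0\in\mathcal A$ and a vector $e\ne0$ with $A_0e=0$;
- a map $H:\mathbb R^{k+1}\to\mathbb R^k$ of class $\mathcal A$ such that $H(x)-A_0x$ is bounded and $H(x+e)=H(x)$;
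- a compact set $K\subset H^{-1}(0)$.

The first construction uses localized oscillations, as in convex integration [16].

**Lemma 3.6.** *There is a periodic model with $k=2$ and $\dim K>1$.*

**Proof.** Let $u_1=(\frac{\sqrt3}2,-\frac12)$, $u_2=(-\frac{\sqrt3}2,-\frac12)$ and $u_3=(0,1)$. Let $\mathcal O$ be the set of $2\times3$ matrices whose columns satisfy

$$
u_i^Ta_i>\tfrac12\|a_i\|,\qquad i=1,2,3.
$$

This set is open and convex. Its matrices have rank two. Indeed, for every $u\ne0$, one of $\pm u$ makes an angle of at most $30^\circ$ with some $u_i$, and then $u^Ta_i\ne0$.

The set $\mathcal O$ is invariant under positive scalings of the columns. It is also invariant under cyclic permutations of the columns combined with the corresponding rotations of $\mathbb R^2$. Let $A_0$ have columns $u_1,u_2,u_3$. Its kernel is spanned by $(1,1,1)$.

Call a Lipschitz map $\Psi:\mathbb R^3\to\mathbb R^2$ *admissible* if $D\Psi$ lies almost everywhere in a compact subset of $\mathcal O$, and $\Psi(x)=A_0x$ for $\|x\|\ge1$. Let $I=[c,c+p]$ be a segment in the open unit ball, where $p$ has positive coordinates. Call $I$ *flat* if $\Psi(x)=A(x-c)$ near $I$ for some $A\in\mathcal O$ with $Ap=0$.

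Each of the next two steps preserves admissibility and changes $\Psi$ only in an arbitrarily small neighborhood of $I$.

*Step 1: $A$ can be replaced by any $A'\in\mathcal O$ with $A'p=0$.* Let $\rho(x)$ be the distance from $x$ to the line through $I$. Let $\chi_0$ be a smooth cutoff with values in $[0,1]$, equal to one near $I$ and supported where $\Psi(x)=A(x-c)$. Put

$$
\chi_\varepsilon(\rho):=\min\{1,\max\{0,\varepsilon\log(\varepsilon/\rho)\}\},\qquad\chi_\varepsilon(0):=1.
$$

This function equals one near $0$, vanishes for $\rho\ge\varepsilon$, and satisfies $\rho|\chi_\varepsilon'(\rho)|\le\varepsilon$. Add to $\Psi$ the map

$$
\chi_0(x)\,\chi_\varepsilon(\rho(x))\,(A'-A)(x-c).
$$

We have $\|(A'-A)(x-c)\|\le\|A'-A\|\rho(x)$. On the support of $\chi_0$, the new Jacobian is therefore within $O(\varepsilon)$ of the segment $[A,A']\subset\mathcal O$. For small $\varepsilon$ the new map is admissible, and it equals $A'(x-c)$ near $I$.

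*Step 2: one coordinate of $p$ can be doubled.* Fix $i$, and let $p'$ be $p$ with its $i$-th coordinate doubled. We replace $I$ by finitely many disjoint flat segments, parallel to $p'$, whose vectors add up to $\frac45p'$.

This is a local assertion. By the symmetries of $\mathcal O$, we may assume $c=0$, $p=(1,1,1)$ and $i=3$. By Step 1, we may assume that near $I$

$$
\Psi(x)=\big(x_1-x_2,\ \tfrac1{40}(x_3-x_1)\big).\tag{7}
$$

Let $\sigma$ be the continuous $1$-periodic function with $\sigma(0)=0$, slope $1$ on $(0,\frac9{10})$, and slope $-9$ on $(\frac9{10},1)$. Let $\chi_1$ be a smooth cutoff with values in $[0,1]$, equal to one near $I$ and supported where (7) holds. For a large integer $J$, subtract $\chi_1(x)\sigma(Jx_1)/(40J)$ from the second component of $\Psi$.

On the support of $\chi_1$, the new Jacobian is within $O(1/J)$ of a matrix

$$
\begin{pmatrix}1&-1&0\\ s&0&\frac1{40}\end{pmatrix},\qquad-\tfrac1{20}\le s\le\tfrac15.
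$$

These matrices form a compact subset of $\mathcal O$, so the new map is admissible for large $J$. For large $J$, the polygon

$$
t\mapsto\big(t,\ t,\ t+\sigma(Jt)/J\big),\qquad0\le t\le1,
$$

lies in the interior of $\{\chi_1=1\}$, and hence in the zero set. The pieces on which the fractional part of $Jt$ belongs to $[\frac1{20},\frac{17}{20}]$ are flat. Their vectors add up to $\frac45(1,1,2)$.

*Step 3: gaining length.* Start with $\Psi(x)=A_0x$ and a flat segment parallel to $(1,1,1)$. Apply Step 2 to all current segments, in disjoint neighborhoods, successively for $i=1,2,3$. The resulting segments are again parallel to $(1,1,1)$. Their total length has been multiplied by $2(4/5)^3>1$.

Repeat until the total length exceeds $3$. Then use Step 1 to restore the matrix $A_0$ near every segment. Place points $c_1,\dots,c_N$ along the segments at spacing $3\lambda$. For small $\lambda$, the balls $c_i+\lambda\mathcal B$ are disjoint and lie in the open unit ball, and

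$$
N\lambda>1,\qquad\Psi(x)=A_0(x-c_i)\ \text{ on }c_i+\lambda\mathcal B.
$$

Choose a compact convex set $\mathcal A\subset\mathcal O$ such that $\Psi$ is of class $\mathcal A$. It contains $A_0$.

*Step 4: iteration.* Put $\Psi_1:=\Psi$. Let $\Psi_{j+1}(x):=\lambda\Psi_j((x-c_i)/\lambda)$ on each ball $c_i+\lambda\mathcal B$, and $\Psi_{j+1}:=\Psi$ elsewhere. The definitions agree on the boundary spheres, so every $\Psi_j$ is of class $\mathcal A$.

Since $\sup\|\Psi_{j+1}-\Psi_j\|=O(\lambda^j)$, the sequence has a uniform limit $\Psi_\infty$ of class $\mathcal A$. It satisfies

$$
\Psi_\infty(c_i+\lambda x)=\lambda\Psi_\infty(x),\qquad x\in\mathcal B.
$$

Let $K\subset\mathcal B$ be the nonempty compact set with $K=\bigcup_i(c_i+\lambda K)$. Then $\max_K\|\Psi_\infty\|=\lambda\max_K\|\Psi_\infty\|$, so $\Psi_\infty=0$ on $K$. Also $\dim K=\log N/\log(1/\lambda)>1$.

Finally, take $e=(2,2,2)$ and

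$$
H(x):=A_0x+\sum_{j\in\mathbb Z}(\Psi_\infty-A_0)(x-je).
$$

The summands have disjoint supports, so this is a periodic model. $\square$

The second construction is explicit. Its set $K$ is a self-similar version of the product construction of $s$-increasing sequences of $r$-tuples, here with $s=3$ and $r=4$; see Gowers and Long [9].

**Lemma 3.7.** *For every $D<4/3$, there is a periodic model with $k=3$ and $\dim K>D$ in which $\mathcal A$ is a product of sets of rows.*

**Proof.** Let

$$
A_0=(\sigma_{ji}):=\begin{pmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix},\qquad e:=(2,2,2,2).
$$

The columns of $A_0$ and their negatives are all eight sign vectors. Let $A$ have the same strict sign pattern as $A_0$, and let $u\ne0$. For some column $a$ of $A$, the nonzero terms of $u^Ta$ all have the same sign. Hence $A$ has rank three.

Fix an integer $h\ge2$, and put $b:=2h$ and $\gamma:=1/(4b^2)$. Define

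$$
\mathcal A:=\{A:\gamma\le\sigma_{ji}A_{ji}\le1+\gamma\text{ for all }j,i\}.
$$

This is a product of sets of rows, and it contains $A_0$.

Take a sequence of digits $d_1,d_2,\ldots\in\{0,2,\dots,b-2\}$. For $i=1,\dots,4$, delete the digits whose position is congruent to $i$ modulo $4$, and read the remaining digits in base $b$. That is,

$$
x_i:=\sum_{t\not\equiv i}d_t\,b^{-\nu_i(t)},\qquad\nu_i(t):=\#\{1\le s\le t:s\not\equiv i\}.
$$

Let $K\subset[0,1]^4$ be the compact set of the resulting points, and let $\widehat K:=K+\mathbb Ze$. We claim that if $v\ne0$ is a difference of two points of $\widehat K$, then

$$
\text{three coordinates of }v\text{ have the same sign and modulus at least }b^{-2}\|v\|_\infty.\tag{8}
$$

For points in different translates of $K$, all four coordinates have the same sign and modulus at least $\|v\|_\infty/3$. Otherwise, let $t$ be the first position at which the two digit sequences differ. Replacing $v$ by $-v$ if necessary, the three indices $i\not\equiv t$ satisfy

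$$
v_i\ge\Big(2-\frac{b-2}{b-1}\Big)b^{-\nu_i(t)}\ge b^{-\nu_i(t)}.
$$

For every $i'$ we have $|v_{i'}|\le b^{-\nu_{i'}(t-1)}$ and $\nu_i(t)\le\nu_{i'}(t-1)+2$. This proves (8).

The same estimate shows that different digit sequences give different points. Fixing the first four digits therefore divides $K$ into $h^4$ disjoint similar copies with ratio $b^{-3}$. Thus

$$
\dim K=\frac{4\log h}{3\log(2h)},
$$

which exceeds $D$ for large $h$.

For $j=1,2,3$, define

$$
g_j(v):=\max_i\sigma_{ji}v_i+\gamma\sum_i\sigma_{ji}v_i,\qquad\widetilde H_j(x):=\inf_{c\in\widehat K}g_j(x-c).
$$

Any three entries of a row of $A_0$ include both signs. By (8), $g_j(v)\ge(b^{-2}-4\gamma)\|v\|_\infty=0$ for $v\in\widehat K-\widehat K$. It follows that $\widetilde H_j$ vanishes on $\widehat K$, and so is finite and Lipschitz. It is also $e$-periodic.

Let $H_j(x)$ be the median of $(A_0x)_j-2$, $\widetilde H_j(x)$ and $(A_0x)_j+2$. Then $H$ is $e$-periodic and $H(x)-A_0x$ is bounded. Since $|(A_0x)_j|\le2$ on $K$, the map $H$ vanishes on $K$.

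If $x_i$ is changed by $\sigma_{ji}t$ with $t\ge0$, then $g_j(x-c)$ and $(A_0x)_j$ increase by amounts between $\gamma t$ and $(1+\gamma)t$. Infima and medians preserve this property. Hence $H$ is of class $\mathcal A$. $\square$

**Lemma 3.8.** *In a periodic model, let $\zeta:[0,1]\to H^{-1}(0)$ be continuous with $\zeta(1)=\zeta(0)-e$. Then $\dim\zeta([0,1])\ge\dim K$.*

**Proof.** Define the closed cones

$$
\mathcal C^+:=\Big\{v:\ Av=0\text{ and }\det\begin{pmatrix}A\\v^T\end{pmatrix}\ge0\text{ for some }A\in\mathcal A\Big\},\qquad\mathcal C^-:=-\mathcal C^+.
$$

For $v\ne0$, the determinant does not vanish on the convex set $\{A\in\mathcal A:Av=0\}$, so its sign is constant there. Therefore $\mathcal C^+\cap\mathcal C^-=\{0\}$. By (3), every difference of two zeros of $H$ belongs to $\mathcal C^+\cup\mathcal C^-$. After exchanging the names of the cones if necessary, $e\in\mathcal C^+$.

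Fix $c\in K$, and put $v_j:=\zeta(0)-c-je$ for $j\in\mathbb Z$. The vectors $v_j/|j|$ tend to $e\notin\mathcal C^-$ as $j\to-\infty$, and to $-e\notin\mathcal C^+$ as $j\to+\infty$. Hence there is $j$ with $v_j\in\mathcal C^+$ and $v_{j+1}\in\mathcal C^-$.

The path $\zeta(\cdot)-c-je$ joins these two vectors within $\mathcal C^+\cup\mathcal C^-$. By connectedness it passes through $0$. Thus $K$ is covered by countably many translates of $\zeta([0,1])$. $\square$

**Lemma 3.9.** *For every periodic model with $\dim K>1$, there is a Lipschitz map $G:\mathbb R^{k+1}\times\mathbb R^2\to\mathbb R^k$ with the following properties, where $\tau$ ranges over $1,4^{-1},4^{-2},\dots$*

(a) *$G(\cdot,y)$ is of class $\mathcal A$ for every $y$, and $G(x,0)=A_0x$.*

(b) *$G(x,(\tau,0))=0$ for $x\in\tau K$.*

(c) *If $1/\dim K<\alpha\le1$, the equation $G(x(y),y)=0$ has no $\alpha$-Hölder solution $x(\cdot)$ on the circle $\|y\|=\tau$.*

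**Proof.** Let $\varphi(t):=\max\{0,1-2|t-1|\}$. For $y=\|y\|(\cos2\pi\theta,\sin2\pi\theta)$, put

$$
\Theta(x,y):=\varphi(\|y\|)\,(H-A_0)(x-\theta e).
$$

By periodicity, this does not depend on the choice of $\theta$. The map $\Theta$ is bounded and Lipschitz, and it vanishes unless $\frac12<\|y\|<\frac32$. Define

$$
G(x,y):=A_0x+\sum_\tau\tau\,\Theta(x/\tau,y/\tau).
$$

The summands have disjoint supports and a common Lipschitz constant, and the series converges uniformly. Hence $G$ is Lipschitz.

For fixed $y$, either $G(x,y)=A_0x$ for all $x$, or there is $\tau$ such that

$$
G(x,y)=(1-t)A_0x+t\,\tau H(x/\tau-\theta e),\qquad t=\varphi(\|y\|/\tau).
$$

This proves (a). On the circle $\|y\|=\tau$ we have $t=1$, which gives (b).

Let $x(\cdot)$ be an $\alpha$-Hölder solution on that circle. Then

$$
\zeta(\theta):=\tau^{-1}x(\tau\cos2\pi\theta,\tau\sin2\pi\theta)-\theta e,\qquad0\le\theta\le1,
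$$

is an $\alpha$-Hölder path in $H^{-1}(0)$ with $\zeta(1)=\zeta(0)-e$. Lemma 3.8 gives $\dim K\le1/\alpha$, which proves (c). $\square$

**Proof of Theorem 3.5.** Use the model of Lemma 3.6 and put $\alpha_0:=1/\dim K$. For the last assertion of the theorem, use instead the model of Lemma 3.7 with $\dim K>1/\alpha_0$. Write

$$
z=(x,x',x'')\in\mathbb R^{k+1}\times\mathbb R^{m-k}\times\mathbb R^{n-m-1}
$$

and define

$$
F_1(z,\xi):=(G(x,\xi),x'),\qquad F_i:=F_1+(1,\dots,1)\quad(i\ge2).
$$

Then $\Phi_Q=\mathbb E_Q[F_1(\cdot,\xi)]$.

Part (i). By Lemmas 2.2 and 3.9(a), the Jacobian of $\Phi_Q$ has almost everywhere the form

$$
\begin{pmatrix}A&0&0\\0&I&0\end{pmatrix},
$$

with $A$ in the matrix set of the model. These matrices have rank $m$ and form a compact convex set. That set is a product of sets of rows when Lemma 3.7 is used. The required assumption therefore holds for every $r$.

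Given $z$ and $Q$, apply Theorem 3.3(i) with $r$ so large that $z\in U$ and $Q\in U_P$. This gives feasibility and the error bound. The Hausdorff estimate then follows from (2).

Part (ii). We have $d_W(\delta_y,\delta_{y'})=\|y-y'\|$ and $d_{\mathcal G}\le L_\xi d_W$. Suppose that $s$ is an $\alpha$-Hölder feasible rule near $P$ for either metric. The $x$-component of $s(\delta_y)$ is then an $\alpha$-Hölder solution of $G(x,y)=0$ near $y=0$. This contradicts Lemma 3.9(c).

Part (iii). For $Q=\delta_{(\tau,0)}$, Lemma 3.9(b) gives

$$
\mathcal F_Q\supset\tau K\times\{0\}\times\mathbb R^{n-m-1}.
$$

For small $\tau$, the part of this set in $O$ has dimension at least $\dim K+n-m-1$. $\square$

**Corollary 1.** *There is a Lipschitz map $\widehat G:\mathbb R^5\to\mathbb R^4$ with $\widehat G(0)=0$ whose generalized Jacobians all lie in one compact convex set of matrices of rank four, and which has no Lipschitz right inverse on any neighborhood of $0$.*

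**Proof.** Take $k=2$ and $\widehat G(x,y):=(G(x,y),y)$. Its Jacobian has almost everywhere the form

$$
\begin{pmatrix}A&B\\0&I\end{pmatrix},\qquad A\in\mathcal A,\quad\|B\|\le\operatorname{Lip}G.
$$

These matrices form a compact convex set and have rank four. A Lipschitz right inverse, restricted to the points $(0,y)$, would contradict Lemma 3.9(c). $\square$

**Corollary 2.** *In the problem of Theorem 3.5, convolve the integrands in $z$ with an even smooth mollifier of radius $\varepsilon$. The resulting integrands are smooth in $z$, and assertion (i) holds with the same constants. Fix $\alpha\in(\alpha_0,1]$ and a $d_W$-neighborhood of $P$. The infimum of the $\alpha$-Hölder constants, for $d_W$, of feasible rules on that neighborhood with $s(P)=0$ tends to infinity as $\varepsilon\to0$.*

**Proof.** Mollification preserves the class of a map. It also leaves the affine maps $F_i(\cdot,0)$ unchanged. This proves the first assertion.

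Suppose that rules $s_\varepsilon$ had bounded Hölder constants along a sequence $\varepsilon\to0$. By the Arzelà–Ascoli theorem, a subsequence of the maps $y\mapsto s_\varepsilon(\delta_y)$ would converge uniformly near $0$ to an $\alpha$-Hölder map. The mollified integrands converge uniformly, so the limit would contradict Lemma 3.9(c). $\square$

There is a gap between the exponents in Theorems 3.3 and 3.5. We do not know whether a positive exponent independent of $\kappa$ is possible. We also leave open whether the feasible sets are always topological manifolds near interior points of $Z$.

## 4. Discrete approximation

Let $\Xi$ be compact and let $\xi_1,\dots,\xi_N\in\Xi$. Let $P_N$ be the distribution that moves the $P$-mass of each Voronoi cell to its point $\xi_i$. No mass travels farther than

$$
\beta_N:=\max_{\xi\in\Xi}\min_i\|\xi-\xi_i\|,
$$

so $d_W(P,P_N)\le\beta_N$; see [13, 17]. The rule of Theorem 3.3 has an error linear in $\beta_N$. Its Hölder exponent matters only when two approximations are compared with each other.

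**Corollary 3.** *Let Assumption 3.1 hold, and let every $F_{ij}(z,\cdot)$, $z\in Z$, be Lipschitz with modulus $L_\xi$. Suppose that $P_N\in\mathcal Q$ and $\sqrt m\,L_\xi\beta_N\le L\delta$. Then the rule $s$ of Theorem 3.3 satisfies*

$$
\|s(P_N)-\bar z\|\le\frac{5\sqrt m\,L_\xi}\mu\,\beta_N,
$$

*and, for every $Q\in U_P$,*

$$
\|s(P_N)-s(Q)\|\le2r\Big(\frac{\sqrt m\,L_\xi\,d_W(P_N,Q)}{Lr}\Big)^{1/(300\kappa^3)}.
$$

**Proof.** Since $d_{\mathcal G}\le L_\xi d_W$, we have $P_N\in U_P$. Apply (2) and Theorem 3.3. $\square$

The last exponent cannot in general be replaced by one, even if the scenarios stay fixed.

**Corollary 4.** *Let $P$ have compact support $\Xi\subset\mathbb R^2$, not contained in a line. There is a problem (1) with $n=5$, $m=4$, $Z=\mathbb R^5$, Lipschitz integrands and additive noise for which Assumption 3.1 holds with $\mathcal Q=\mathcal P(\Xi)$, but no feasible rule is Lipschitz near $P$ in total variation. In particular, if $P$ has finite support, no feasible rule is a Lipschitz function of the scenario weights near those of $P$.*

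**Proof.** Let $\bar\xi$ be the mean of $P$, and let $\Sigma$ be its covariance matrix, which is nonsingular. With $\widehat G$ from Corollary 1, put

$$
F_1(z,\xi):=\widehat G(z)-(0,\xi-\bar\xi),\qquad F_i:=F_1+(1,\dots,1)\quad(i\ge2).
$$

Assumption 3.1 holds at $\bar z=0$.

For small $y\in\mathbb R^2$, let $Q_y$ have density $1+y^T\Sigma^{-1}(\xi-\bar\xi)$ with respect to $P$. The map $y\mapsto Q_y$ is Lipschitz in total variation, and $\mathbb E_{Q_y}[\xi]-\bar\xi=y$. Consequently,

$$
\mathcal F_{Q_y}=\{(x,y):G(x,y)=0\}.
$$

A Lipschitz feasible rule would therefore contradict Lemma 3.9(c). $\square$
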